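\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}

\title{A Bernstein theorem for Slepian functions and\\ near-optimal stable reconstruction from pointwise samples}
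\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slepian functions are a common alternative to polynomials, but it has remained unclear which functions they approximate better. We determine the exact geometric convergence rate of Slepian approximation, for every square-integrable target, when the bandwidth and the number of terms grow together. The result holds on any bounded Lipschitz domain, in any dimension, and for any symmetric convex band. The rate is given by the largest sublevel set of an extremal function to which the target extends holomorphically, up to a saturation level that no nonzero target exceeds. On an interval, the extremal function is an elliptic integral. This yields the optimal bandwidth for a given target, decides when Slepian functions converge at a faster geometric rate than polynomials, and shows that the gain in the exponent is always below the sharp constant $\pi/2$. In terms of samples, the gain is unbounded. For functions analytic within distance $b$ of a $d$-dimensional cube, Slepian least squares from uniform random samples is optimal among all stable methods, whereas polynomial least squares needs $b^{-d}$ times as many samples, both up to logarithmic factors.
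\end{abstract}

\section{Introduction}

Slepian functions are the bandlimited functions whose energy is best concentrated in a given region \cite{SP61,Sle64}. On an interval they are the \emph{prolate spheroidal wave functions}, which compete with orthogonal polynomials in quadrature, interpolation and spectral methods \cite{Boy04,CGH05,ORX13,Wan17}. On more general regions they are a standard tool in geophysics \cite{SW11}. Recently, Neuman, Lerma Pineda, Bramburger and Brugiapaglia \cite{NLBB} used them to obtain recovery guarantees for least squares and deep learning from random samples. Those guarantees are expressed through the best approximation error of the target in a Slepian space. The authors note that estimates for this error are lacking, and they leave open which of the two bases, Slepian or polynomial, is better suited to a given function \cite[Remark~3.2 and Section~6]{NLBB}.

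For polynomials, the approximation error is described by Bernstein's theorem \cite{Ber12}: the geometric rate of convergence on $[-1,1]$ is determined by the largest ellipse with foci $\pm1$ in which the target is holomorphic. Walsh and Siciak extended this to general compact sets in one and several variables \cite{Sic81,Lev06}.

Much less is known for Slepian functions. Boyd \cite{Boy03,Boy04} studied the approximation of analytic functions by bandlimited ones and the choice of the bandwidth. Upper bounds for Sobolev classes were proved by Chen, Gottlieb and Hesthaven \cite{CGH05}, Wang \cite{Wan10}, and Bonami and Karoui \cite{BK17b}. For bandlimited targets, see \cite{ORX13,Str24}. A count of points per wavelength suggests a possible gain of $\pi/2$ over polynomials, and Hale and Trefethen \cite{HT08} obtained gains of this kind for conformally mapped polynomials. To our knowledge, however, there is no converse theorem for Slepian approximation with growing bandwidth, and the exact rate is unknown even for Runge's function.

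In this work, we prove the analogue of the Bernstein--Walsh--Siciak theorem for Slepian functions. Two features separate it from the polynomial case. Slepian spaces of different bandwidths are not nested, so the usual telescoping proof of the converse does not apply directly. Moreover, convergence \emph{saturates}: past a certain point, a larger domain of holomorphy does not improve the rate.

\subsection{Main contributions}

First, Theorem~\ref{thm:main} gives the exact geometric rate of Slepian approximation for every nonzero $f\in L^2(X)$, where $X\subset\R^d$ is the closure of any bounded Lipschitz domain. It contains a direct theorem, a converse, and a saturation theorem. The proof does not use a commuting differential operator, which is unavailable for general regions.

Second, Theorems~\ref{thm:interval} and~\ref{thm:compare} answer the question of \cite{NLBB} on the interval, at the level of geometric rates. For $n$ terms and bandwidth $\w\sim\tau n$, we obtain the rate as an explicit function of $\tau$ and of the singularities of the target. Slepian functions win when the dominant singularities lie over the middle of the interval, and they lose when one lies near the real axis beyond an endpoint. The exponent improves by less than $\pi/2$, and this constant is sharp.

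Third, Theorem~\ref{thm:sampling} concerns functions analytic within distance $b$ of $[-1,1]^d$. Up to logarithmic factors, stable recovery to accuracy $\eps$ requires $(\log^2(1/\eps)/b)^d$ uniform random samples for every method, deep learning included. Slepian least squares attains this number, while polynomial least squares requires $(\log^2(1/\eps)/b^2)^d$ samples.

\subsection{Paper outline}

Section~\ref{sec:setup} introduces the Slepian spaces, the extremal function and the sampling model. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} describes what remains open.

\section{Setup}\label{sec:setup}

Throughout, $X\subset\R^d$ is the closure of a bounded connected Lipschitz domain, and $B\subset\R^d$ is a convex body symmetric about the origin. We write points of $\C^d$ as $z=x+iy$ and set $|y|_B:=\max_{\xi\in B}\xi\cdot y$. The norms of $L^2(\R^d)$ and $L^2(X)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_X$.

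\subsection{Bandlimited and Slepian functions}

For $\w>0$, let $\PW_\w$ be the space of functions in $L^2(\R^d)$ whose Fourier transform $\int u(x)e^{-i\xi\cdot x}\dd x$ is supported in $\w B$. Its elements are entire and satisfy the standard bounds
\begin{equation}\label{eq:PW}
|u(z)|\le \|u\|_{L^\infty(\R^d)}\,e^{\w|y|_B},\qquad \|u\|_{L^\infty(\R^d)}\le C\w^{d/2}\|u\|.
\end{equation}
The \emph{Slepian functions} $\varphi_{\w,j}$, $j\in\N_0$, form an orthogonal basis of $\PW_\w$ such that
\[
\int_X u\,\overline{\varphi_{\w,j}}\dd x=\mu_{\w,j}\int_{\R^d}u\,\overline{\varphi_{\w,j}}\dd x,\qquad \forall u\in\PW_\w,
\]
where the eigenvalues $\mu_{\w,j}\in(0,1)$ decrease to $0$. For $h>0$, we truncate this basis by setting
\[
\mathcal S_{\w,h}:=\operatorname{span}\{\varphi_{\w,j}:\ \mu_{\w,j}>e^{-2h\w}\}.
\]
Let $P_{\w,h}$ be the orthogonal projection of $L^2(X)$ onto $\mathcal S_{\w,h}$. The Slepian functions are orthogonal both on $X$ and on $\R^d$. Hence, on $\PW_\w$, the map $P_{\w,h}$ is also the orthogonal projection in $L^2(\R^d)$, and
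\begin{equation}\label{eq:double}
\|u\|\le e^{h\w}\|u\|_X\quad\text{for } u\in\mathcal S_{\w,h},\qquad
\|u-P_{\w,h}u\|_X\le e^{-h\w}\|u\|\quad\text{for } u\in\PW_\w.
\end{equation}

The role of the Bernstein ellipses is played by the following sets.

\begin{definition}\label{def:V}
For $h>0$, let $\mathcal U_h$ be the set of plurisubharmonic functions $U$ on $\C^d$ with $U\le0$ on $X$ and $U(z)\le h+|y|_B$ on $\C^d$. Define
\[
V_h:=\sup_{U\in\mathcal U_h}U,\qquad D_h(s):=\{z\in\C^d:V_h(z)<s\}\quad(0<s\le h).
\]
For $f\in L^2(X)$, let $r_h(f)$ be the supremum of all $s\in(0,h]$ such that $f$ agrees almost everywhere on $X$ with a function holomorphic in $D_h(s)$. If there is no such $s$, let $r_h(f):=0$.
\end{definition}

By Lemma~\ref{lem:V} below, each $D_h(s)$ is a bounded connected open neighborhood of $X$. The holomorphic extension is therefore unique, and we denote it by $f$ as well.

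\paragraph{The Slepian basis in one dimension.}
Let $X=B=[-1,1]$. The eigenvalues $\mu_{\w,j}$ are then simple. The $\varphi_{\w,j}$ are also the eigenfunctions, in increasing order of the eigenvalues $\chi_{\w,j}$, of
\[
\mathcal L_\w u:=-((1-x^2)u')'+\w^2x^2u,
\]
and $j(j+1)\le\chi_{\w,j}\le j(j+1)+\w^2$ \cite{SP61,ORX13}. For $\w=0$ these eigenfunctions are the Legendre polynomials. We write
\[
\mathcal E_n(f;\w):=\inf\big\{\|f-u\|_X:\ u\in\operatorname{span}\{\varphi_{\w,0},\dots,\varphi_{\w,n-1}\}\big\}.
\]

Let $\mathbf K(k)$ and $\bE(k)$ be the complete elliptic integrals of modulus $k$, and let $k':=\sqrt{1-k^2}$. The relation
\begin{equation}\label{eq:tau}
\tau=\frac{\pi k}{2\bE(k)}
\end{equation}
is an increasing bijection between $k\in[0,1)$ and $\tau\in[0,\pi/2)$. Using the principal square root and a path in the upper half-plane, define
\begin{equation}\label{eq:g}
g_\tau(z)=g_\tau(\bar z):=\frac{\pi}{2\bE(k)}\,\Im\int_0^z\sqrt{\frac{1-k^2t^2}{1-t^2}}\dd t,\qquad \Im z\ge0.
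\end{equation}
The sublevel sets of $g_0$ are the Bernstein ellipses. We set $\sigma(0):=\infty$ and, for $\tau>0$,
\begin{equation}\label{eq:sigma}
\sigma(\tau):=g_\tau(1/k)=\frac{\pi}{2}\,\frac{\mathbf K(k')-\bE(k')}{\bE(k)}=\frac{\pi^2}{4}\int_k^1\frac{\dd t}{t\,\bE(t)^2}.
\end{equation}
The last two expressions agree because both vanish at $k=1$ and, by Legendre's relation, have the same derivative. We use the following consequence of the two-sided eigenvalue estimate of Bonami and Karoui \cite{BK17a}:
\begin{equation}\label{eq:BK}
-\frac1{2n}\log\mu_{\w,n}\to\sigma(\tau)\qquad\text{as } n\to\infty\text{ and } \w/n\to\tau\in(0,\pi/2).
\end{equation}

\subsection{Problem setting}

For reconstruction from samples we use the model of \cite{NLBB}. Let $X=B=[-1,1]^d$. The Slepian functions are then tensor products of the one-dimensional ones, and their eigenvalues are the corresponding products. The points $x^{(1)},\dots,x^{(m)}$ are drawn independently from the uniform probability measure $\mathbf u$ on $X$. The data are $f(x^{(j)})+\eta_j$ with arbitrary $\eta_j\in\C$, and $\vec e:=m^{-1/2}(\eta_j)_{j=1}^m$ is the noise vector.

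For a space $\mathcal S$ of continuous functions of dimension $N$, let
\[
\kappa(\mathcal S):=\sup_{0\ne u\in\mathcal S}\|u\|_{L^\infty(X)}^2\big/\|u\|_{L^2_{\mathbf u}}^2,
\]
and recall that $\kappa(\mathcal S)\ge N$. The following is standard; see \cite{CDL13} and \cite[Theorem~5.7 and Corollary~5.9]{ABW22}. If $m\ge7\kappa(\mathcal S)\log(N/\beta)$, then with probability at least $1-\beta$ the least squares fit $f^\natural\in\mathcal S$ is unique and, for all continuous $f$ and all $\vec e$,
\begin{equation}\label{eq:LS}
\|f-f^\natural\|_{L^2_{\mathbf u}}\le(1+\sqrt2)\inf_{u\in\mathcal S}\|f-u\|_{L^\infty(X)}+\sqrt2\,\|\vec e\|_2.
\end{equation}

\section{Main results}\label{sec:results}

We begin with the general theorem, specialize it to the interval, and then turn to reconstruction from samples. By a rational function we always mean one whose denominator has no zero on $X$.

\subsection{Exact rate of Slepian approximation}

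\begin{theorem}[Bernstein theorem for Slepian functions]\label{thm:main}
Let $\w_n\to\infty$ with $\w_{n+1}/\w_n\to1$, and let $h_n\to h\in(0,\infty)$. Then every nonzero $f\in L^2(X)$ satisfies
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\|f-P_{\w_n,h_n}f\|_X^{1/\w_n}=e^{-r_h(f)}.
\end{equation}
If $r_h(f)>0$, the same holds in the norm of $L^\infty(X)$. If $f$ is rational, the upper limit is a limit.
\end{theorem}

A proof is given in Section~\ref{sec:proofmain}. Thus, for $0<s\le h$, the error is at most $e^{-(s-o(1))\w_n}$ if and only if $f$ is holomorphic in $D_h(s)$. Since $r_h(f)\le h$ by definition, the theorem also says that an exponent larger than $h$ forces $f=0$.

\begin{remark}[Optimality of Slepian spaces]
Consider the functions that are holomorphic and bounded by $1$ in $D_h(s)$. Step~1 of the proof shows that $\mathcal S_{\w,h}$ approximates them with worst-case error at most $e^{-(s-o(1))\w}$. No space of smaller dimension has a better exponent. Indeed, such a space is orthogonal in $L^2(X)$ to some $u\in\mathcal S_{\w,h}$ with $\|u\|_X=1$, and Proposition~\ref{prop:growth} gives $|u|\le C\w^de^{s\w}$ in $D_h(s)$.
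\end{remark}

\subsection{The Slepian basis vs.\ polynomials}

Let $X=B=[-1,1]$. For $0\le\tau<\pi/2$, define
\begin{equation}\label{eq:rho}
\rho_\tau(f):=\sup\big\{0<s<\sigma(\tau):\ f\text{ extends holomorphically to }\{g_\tau<s\}\big\},
\end{equation}
with $\sup\emptyset:=0$. For $\pi/2\le\tau\le\infty$, set $\rho_\tau(f):=0$. By Bernstein's theorem, $\rho_0(f)$ is the exponent of polynomial approximation.

\begin{theorem}[Exact rate on the interval]\label{thm:interval}
If $\w_n/n\to\tau\in[0,\infty]$, then every nonzero $f\in L^2([-1,1])$ satisfies
\[
\limsup_{n\to\infty}\mathcal E_n(f;\w_n)^{1/n}=e^{-\rho_\tau(f)}.
\]
If $f$ is rational, the upper limit is a limit, and optimizing the bandwidth separately for each $n$ gives
\begin{equation}\label{eq:oracle}
\lim_{n\to\infty}\Big(\inf_{\w\ge0}\mathcal E_n(f;\w)\Big)^{1/n}=\exp\Big(-\sup_{\tau}\rho_\tau(f)\Big).
\end{equation}
\end{theorem}

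A proof is given in Section~\ref{sec:proofinterval}. A fixed bandwidth corresponds to $\tau=0$, so it never changes the geometric rate of polynomials. A bandwidth $\w_n\sim\tau n$ improves that rate exactly when $\rho_\tau(f)>\rho_0(f)$.

The next result makes this criterion concrete. Every $z\in\C$ can be written as $z=\sin(\alpha\pm i\lambda)$ with $|\alpha|\le\pi/2$ and $\lambda=g_0(z)$. We call $|\alpha|$ the \emph{angle} of $z$. It equals $0$ on the imaginary axis and $\pi/2$ on $\R\setminus(-1,1)$, and it is less than $\pi/4$ exactly when $\Re z^2<1/2$. The \emph{dominant singularities} of $f$ are its singular points on the ellipse $\{g_0=\rho_0(f)\}$.

\begin{theorem}[Comparison with polynomials]\label{thm:compare}
Suppose that $0<\rho_0(f)<\infty$.
\begin{enumerate}
\item[(i)] For every $\tau$, we have $\rho_\tau(f)<\frac\pi2\rho_0(f)$. No smaller constant is valid for all $f$ and $\tau$.
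\item[(ii)] If every dominant singularity has angle less than $\pi/4$, then $\rho_\tau(f)>\rho_0(f)$ for all sufficiently small $\tau>0$.
\item[(iii)] If some dominant singularity has angle at least $\pi/3$, then $\rho_\tau(f)<\rho_0(f)$ for every $\tau>0$.
\end{enumerate}
\end{theorem}

A proof is given in Section~\ref{sec:proofcompare}. In the cases between (ii) and (iii), the outcome is still determined by \eqref{eq:rho}.

\begin{example}[Optimal bandwidth for Runge's function]\label{ex:runge}
For $f_b(x)=1/(x^2+b^2)$ with $b>0$, and $0<\tau<\pi/2$,
\[
\rho_\tau(f_b)=\min\{g_\tau(ib),\sigma(\tau)\},\qquad g_\tau(ib)=\frac{\pi}{2\bE(k)}\int_0^b\sqrt{\frac{1+k^2y^2}{1+y^2}}\dd y.
\]
The first quantity in the minimum increases strictly with $k$, and the second decreases strictly from $\infty$ to $0$. The best ratio $\tau$ is therefore unique. It is given by \eqref{eq:tau}, where $k$ solves
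\[
\int_0^b\sqrt{\frac{1+k^2y^2}{1+y^2}}\dd y=\mathbf K(k')-\bE(k').
\]
For $1/(1+25x^2)$ one finds $k^2\approx0.769$. The optimal bandwidth is $\w\approx1.15\,n$, and the error decays like $e^{-0.262n}$, compared with $e^{-0.199n}$ for polynomials.
\end{example}

\subsection{Least squares approximation}

For $0<b\le1$, let $\mathcal A_b$ be the set of functions that are holomorphic and bounded by $1$ in
\[
\Omega_b:=\{z\in\C^d:\ \dist(z_i,[-1,1])<b\text{ for all } i\}.
\]
Given sample points, we call a map $\mathcal R:\C^m\to L^2_{\mathbf u}$ a \emph{stable $\eps$-reconstruction} if
\begin{equation}\label{eq:stable}
\big\|f-\mathcal R\big((f(x^{(j)})+\eta_j)_{j=1}^m\big)\big\|_{L^2_{\mathbf u}}\le\eps+m\|\vec e\|_2,\qquad\forall f\in\mathcal A_b,\ \forall\vec e\in\C^m.
\end{equation}
The map may be nonlinear, may depend on the points, and may amplify noise by a factor $m$. A set $\Gamma\subset\N_0^d$ is \emph{lower} if it contains every multi-index that is coordinatewise below one of its elements. Hyperbolic crosses are examples.

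\begin{theorem}[Near-optimality of Slepian least squares]\label{thm:sampling}
For every $d\in\N$ there are $c,C>0$ with the following property. Let $0<b\le1$, $\beta\in(0,1)$, $m\ge2$, and $\ell:=\log(1/\eps)\ge C\log(2/b)$.
\begin{enumerate}
\item[(i)] Let $\mathcal S$ be the span of the Slepian functions on $[-1,1]^d$ of bandwidth $\w=16\ell/b$ whose eigenvalue exceeds $\eps^4$. If
\[
m\ge C\,(\ell^2/b)^d\log\big(\ell/(b\beta)\big),
\]
then, with probability at least $1-\beta$, the least squares fit in $\mathcal S$ is unique and satisfies $\|f-f^\natural\|_{L^2_{\mathbf u}}\le\eps+\sqrt2\|\vec e\|_2$ for all $f\in\mathcal A_b$ and all $\vec e$.
\item[(ii)] If a stable $\eps$-reconstruction exists with probability greater than $1/2$, then
\[
m(\log m)^{2d}\ge c\,(\ell^2/b)^d.
\]
\item[(iii)] If, with probability greater than $1/2$, least squares in $\operatorname{span}\{x^\nu\}_{\nu\in\Gamma}$ is uniquely solvable and is a stable $\eps$-reconstruction for some finite lower set $\Gamma$, then
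\[
m(\log m)^{2d}\ge c\,(\ell^2/b^2)^d.
\]
\end{enumerate}
\end{theorem}

A proof is given in Section~\ref{sec:proofsampling}. Part (ii) applies to neural networks with any architecture and training procedure.

\begin{remark}[Comparison with earlier sampling results]
The guarantee in \cite{NLBB} concerns hyperbolic crosses $\Lambda$ with $d\le3$, and it asks for at least $(2\#\Lambda)^{2\lceil\log_2(24\w)\rceil}$ samples. For a fixed domain of holomorphy, the quadratic dependence on $\ell$ is the phenomenon found by Platte, Trefethen and Kuijlaars \cite{PTK11}; see also \cite{APS19} and, for random points, \cite{XZ24}. Our lower bounds follow their strategy of exhibiting a function that is small at the samples and large elsewhere. It is the dependence on $b$ that separates the two bases. Part (iii) concerns plain least squares, and does not cover the mapped or regularized polynomial methods of \cite{AP16,AS23}.
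\end{remark}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:prelimV} and~\ref{sec:prelimPW} collect preliminary results. In them we assume $0<h\le h_0$ and $\w\ge1$. Constants $c,C>0$ may depend on $X$, $B$ and $h_0$, but not on $h$ or $\w$.

\subsection{Preliminary results on the extremal function}\label{sec:prelimV}

We first compute $V_h$ on the interval by a Schwarz--Christoffel integral, in the tradition of the Akhiezer--Levin majorants (see \cite{EY12}). For $a>1$, set
\[
H(a):=\int_1^a\sqrt{\frac{a^2-t^2}{t^2-1}}\dd t,\qquad G_a(z)=G_a(\bar z):=\Im\int_0^z\sqrt{\frac{a^2-t^2}{1-t^2}}\dd t\quad(\Im z\ge0).
\]
The function $H$ is an increasing bijection from $(1,\infty)$ onto $(0,\infty)$, and
\[
H(a)\ge\int_1^a\sqrt{\frac{a-t}{t-1}}\dd t=\frac\pi2(a-1).
\]

\begin{lemma}\label{lem:G}
Let $X=B=[-1,1]$ and $h=H(a)$. Then $V_h=G_a\in\mathcal U_h$. Moreover, with $\delta=\dist(z,[-1,1])$,
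\begin{equation}\label{eq:Gbounds}
|y|\le G_a(z)\le\delta+2\sqrt{h(h+2)\delta},\qquad\{G_a<h\}\subset\{|x|<1+h,\ |y|<h\}.
\end{equation}
\end{lemma}

\begin{proof}
The radicand $1+(a^2-1)/(1-t^2)$ avoids $(-\infty,0]$ in the open upper half-plane. Its square root is therefore holomorphic there and has positive real part, so $G_a(x+iy)$ increases with $|y|$. The boundary values of the root are real on $(-1,1)$ and for $|x|>a$, and imaginary for $1<|x|<a$. Thus $G_a$ is continuous, equals $0$ on $[-1,1]$, and equals $h$ on $J:=\R\setminus(-a,a)$. By reflection, it is harmonic off $[-1,1]\cup J$.

The function $G_a$ has a local minimum at each point of $[-1,1]$ and of $J\setminus\{\pm a\}$, and the points $\pm a$ are removable. Hence $G_a$ is subharmonic. The root is $1+O(t^{-2})$ at infinity, so $G_a-|y|$ is bounded. It is harmonic in each half-plane and has boundary values in $[0,h]$, which gives $|y|\le G_a\le h+|y|$. In particular, $G_a\in\mathcal U_h$.

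If $U\in\mathcal U_h$, then $U-G_a$ is bounded above, subharmonic off $[-1,1]\cup J$, and nonpositive on that set. The maximum principle gives $U\le G_a$. Hence $V_h=G_a$.

The inclusion in \eqref{eq:Gbounds} follows from $G_a\ge|y|$, from $G_a(x+iy)\ge h$ for $x\in J$, and from $a\le1+h$. Finally, $|1-t^2|\ge\dist(t,[-1,1])$. Integrating along the shortest segment from $[-1,1]$ to $z$, we get $G_a(z)\le\int_0^\delta(1+\sqrt{(a^2-1)/s})\dd s$, and $a^2-1\le h(h+2)$.
\end{proof}

\begin{lemma}\label{lem:V}
For general $X$ and $B$, the following hold.
\begin{enumerate}
\item[(i)] $|V_h(z)-V_h(z')|\le C\big(|z-z'|+\sqrt{h|z-z'|}\big)$ for all $z,z'\in\C^d$. Moreover, $V_h\in\mathcal U_h$, $V_h(z)\ge|y|_B$, and $V_h(\bar z)=V_h(z)$.
\item[(ii)] $V_{h'}\le(h'/h)V_h$ for $h'\ge h$.
\item[(iii)] For $0<s\le h$, the set $D_h(s)$ is a bounded connected open neighborhood of $X$. If $X=B=[-1,1]^d$, then $D_h(h)\subset\Omega_{2h}$.
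\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let $X=B=[-1,1]^d$, $h=H(a)$ and $U\in\mathcal U_h$. We claim that $U(z)\le\sum_{i\le j}G_a(z_i)$ whenever $z_{j+1},\dots,z_d\in[-1,1]$. This is clear for $j=0$. Suppose it holds for $j-1$, and consider $U-\sum_{i<j}G_a(z_i)$ as a function of $z_j$. It is nonpositive on $[-1,1]$. It is also at most $h+|y_j|$, because $G_a(z_i)\ge|y_i|$. By Lemma~\ref{lem:G} it is at most $G_a(z_j)$, which proves the claim.

For general $X$, the cone condition shows that each point of $X$ lies in a set $T([-1,1]^d)\subset X$, where $T$ is a real affine map whose linear part and its inverse are uniformly bounded. If $U\in\mathcal U_h$ and $C$ is large, then $C^{-1}U\circ T$ is admissible for the cube. The claim and \eqref{eq:Gbounds} give
\[
U(z)\le\omega(\dist(z,X)),\qquad\omega(\delta):=C(\delta+\sqrt{h\delta}).
\]
We now use the standard translation argument. Enlarge $C$ so that $|\Im t|_B\le\omega(|t|)$ for all $t\in\C^d$. Then $U(\cdot+t)-\omega(|t|)\in\mathcal U_h$, and hence $V_h(z+t)\le V_h(z)+\omega(|t|)$. A continuous supremum of plurisubharmonic functions is plurisubharmonic, so $V_h\in\mathcal U_h$. The last two assertions hold because $\mathcal U_h$ contains $|y|_B$ and is invariant under $z\mapsto\bar z$.

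(ii) The function $(h/h')V_{h'}$ belongs to $\mathcal U_h$.

(iii) Choose $R,c>0$ with $X\subset[-R,R]^d$ and $c|y_i|\le|y|_B$ for all $i$. Let $a$ solve $cRH(a)=h$. Then $cR\,G_a(z_i/R)\in\mathcal U_h$ for each $i$, so $D_h(h)$ is bounded by \eqref{eq:Gbounds}. For the cube, $R=c=1$ gives $D_h(h)\subset\Omega_{2h}$.

Suppose that a component of $D_h(s)$ misses $X$, and replace $V_h$ by the constant $s$ on that component. The new function is continuous and satisfies the local submean inequality. Since $s\le h$, it belongs to $\mathcal U_h$, which contradicts the definition of $V_h$. Thus every component meets the connected set $X\subset D_h(s)$, and there is only one.
\end{proof}

The next lemma is the geometric reason for saturation.

\begin{lemma}\label{lem:contact}
Let $0<h_1<s$, and let $x^*\in\R^d$ satisfy $V_s(x^*)=s$. Then there is $\gamma>0$ such that $V_{h_1}(z)\ge h_1+\gamma|y|$ in a complex neighborhood of $x^*$.
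\end{lemma}

\begin{proof}
Define
\[
\Phi(y):=\max_{x\in\R^d}\big(V_s(x+iy)-|x-x^*|^2+|y|^2\big).
\]
The function $z\mapsto\Phi(\Im z)$ is continuous, and it is the supremum of the real translates of the plurisubharmonic function $V_s(z)-\Re\sum_j(z_j-x^*_j)^2$. It is therefore plurisubharmonic, which means that $\Phi$ is convex. Since $\Phi$ is even, $\Phi(y)\ge\Phi(0)=s$. As $V_s\le s+|y|_B$, any maximizer $x(y)$ satisfies
\[
V_s(x(y)+iy)\ge s-|y|^2,\qquad|x(y)-x^*|^2\le|y|_B+|y|^2.
\]
Put $\eta:=(s-h_1)/2$ and $\theta:=h_1/(s-\eta)\in(0,1)$. If $z=x+iy$ is close enough to $x^*$, the real vector $t:=x(y)-x$ is so small that $V_s(\cdot+t)\le\eta$ on $X$. Then
\[
\theta\big(V_s(\cdot+t)-\eta\big)+(1-\theta)\,|\Im(\cdot)|_B\in\mathcal U_{h_1}.
\]
Evaluating at $z$ gives $V_{h_1}(z)\ge h_1-\theta|y|^2+(1-\theta)|y|_B$. For small $|y|$, this proves the lemma.
\end{proof}

\subsection{Preliminary results on bandlimited functions}\label{sec:prelimPW}

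Our substitute for the Bernstein--Walsh inequality involves two norms.

\begin{proposition}\label{prop:growth}
For all $v\in\PW_\w$ and $z\in\C^d$,
\[
|v(z)|\le C(\w+h\w^2)^{d/2}\,e^{\w V_h(z)}\big(\|v\|_X+e^{-h\w}\|v\|\big).
\]
\end{proposition}

\begin{proof}
Let $v\neq0$ and $A:=\max\{\|v\|_{L^\infty(X)},\,e^{-h\w}\|v\|_{L^\infty(\R^d)}\}$. By \eqref{eq:PW}, $\w^{-1}\log(|v|/A)\in\mathcal U_h$. Hence $|v|\le Ae^{\w V_h}$, and it remains to bound $A$. If the second entry attains the maximum, we use \eqref{eq:PW} again.

Otherwise, $A=|v(x^0)|$ for some $x^0\in X$. Let $\delta:=(\w+h\w^2)^{-1}$. Lemma~\ref{lem:V}(i) gives $\w V_h\le C$, and thus $|v|\le CA$, on the complex ball of radius $\delta$ about $x^0$. By Cauchy's estimate, $|v|\ge A/2$ within distance $c\delta$ of $x^0$. By the cone condition, this ball meets $X$ in a set of measure at least $c'\delta^d$. Hence $A\le C\delta^{-d/2}\|v\|_X$.
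\end{proof}

To construct approximants, we adapt the well-known $\bar\partial$-proof of the Bernstein--Walsh--Siciak theorem. H\"ormander's theorem \cite[Theorem~4.4.2]{Hor90} states that, for a plurisubharmonic $W$ on $\C^d$ and a $\bar\partial$-closed $(0,1)$-form $g$ with $\int|g|^2e^{-W}<\infty$, there is a solution of $\bar\partial v=g$ such that
\[
\int_{\C^d}|v|^2e^{-W}(1+|z|^2)^{-2}\le\int_{\C^d}|g|^2e^{-W}.
\]

\begin{proposition}\label{prop:dbar}
Let $F\in C^\infty(\C^d)$ be supported in $\{|z|<R\}$, and let $M:=\sup|\bar\partial F|\,e^{-\w V_h}$. Then there is $u\in\PW_\w$ with
\[
\|u-F\|_{L^\infty(X)}+e^{-h\w}\|u-F\|\le C_R\,\w^{2d}M.
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $R$. Let $\phi_0$ have a smooth Fourier transform supported in $B$, with $\phi_0(0)=1$. Fix $\eta\in(0,1/2)$ so small that $\phi(z):=\phi_0(\eta z)$ satisfies $|\phi|\ge1/2$ for $|z|\le R$. Then $|\phi(z)|\le C(1+|z|)^{-d-2}e^{\eta|y|_B}$ on $\C^d$.

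Apply H\"ormander's theorem with $g=\bar\partial(F/\phi)$ and $W=2(\w-\eta)V_h$. Since $V_h$ is bounded on $\{|z|\le R\}$, we have $|g|\le CMe^{W/2}$. The solution $v$ thus satisfies $\int|v|^2e^{-W}(1+|z|^2)^{-2}\le CM^2$. It is smooth, because $F/\phi-v$ is entire.

On the ball $Q$ of radius $\delta$ about $z$, the Bochner--Martinelli formula gives the standard estimate
\[
|v(z)|\le C\big(\delta^{-d}\|v\|_{L^2(Q)}+\delta\|\bar\partial v\|_{L^\infty(Q)}\big).
\]
For $\delta=\w^{-2}$, the oscillation of $W$ on $Q$ is bounded, by Lemma~\ref{lem:V}(i). Therefore
\[
|\phi(z)v(z)|\le C\w^{2d}M(1+|z|)^{-d}\,e^{(\w-\eta)V_h(z)+\eta|y|_B}.
\]
The function $u:=F-\phi v$ is entire, square-integrable on $\R^d$, and bounded by a multiple of $e^{\w|y|_B}$. By the Paley--Wiener--Schwartz theorem, $u\in\PW_\w$. The asserted bound follows because $V_h=0$ on $X$ and $V_h\le h$ on $\R^d$.
\end{proof}

\begin{lemma}\label{lem:proj}
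Let $f\in L^2(X)$, $u\in\PW_\w$, and $\Delta:=\|f-u\|_X+e^{-h\w}\|u\|$. Then
\[
\|P_{\w,h}f\|\le e^{h\w}\Delta,\qquad\|u-P_{\w,h}f\|_{L^\infty(X)}\le C\w^d\Delta.
\]
\end{lemma}

\begin{proof}
Write $P=P_{\w,h}$. The first bound follows from $Pf=Pu+P(f-u)$ and \eqref{eq:double}. In the same way, $v:=u-Pf=(u-Pu)+P(u-f)$ satisfies $\|v\|_X\le\Delta$ and $\|v\|\le e^{h\w}\Delta$. Now apply Proposition~\ref{prop:growth} on $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Write $r:=r_h(f)$ and $u_n:=P_{\w_n,h_n}f$. The direct estimate controls $u_n$ on all of $\R^d$, and we feed this information back into the converse.

\paragraph{Step 1: the direct estimate.}
We show that
\begin{equation}\label{eq:direct}
\|f-u_n\|_X\le e^{-(r-o(1))\w_n},\qquad\|u_n\|\le e^{(h-r+o(1))\w_n}.
\end{equation}
If $r=0$, both bounds follow from the definition of $u_n$ and \eqref{eq:double}. Otherwise, let $0<s<r$, and choose $\psi\in C_c^\infty(D_h(r))$ equal to $1$ near the compact set $\{V_h\le s\}$. For $F=\psi f$ we have $M\le Ce^{-s\w_n}$ in Proposition~\ref{prop:dbar}. We obtain $u\in\PW_{\w_n}$ with
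\[
\|f-u\|_{L^\infty(X)}\le C\w_n^{2d}e^{-s\w_n},\qquad\|u\|\le C\w_n^{2d}e^{(h-s)\w_n}.
\]
For a given $\psi$, the constant depends on $f$ only through its maximum on the support of $\psi$. Lemma~\ref{lem:proj}, applied with $h_n$, now gives
\[
\|f-u_n\|_{L^\infty(X)}\le e^{-(s-o(1))\w_n},\qquad\|u_n\|\le e^{(h-s+o(1))\w_n}.
\]
Letting $s\uparrow r$ proves \eqref{eq:direct}, as well as the upper bound in $L^\infty(X)$.

\paragraph{Step 2: faster convergence gives analytic continuation.}
Suppose that \eqref{eq:main} fails. Then there is $s>r$ such that
\begin{equation}\label{eq:fast}
\|f-u_n\|_X\le e^{-s\w_n}
\end{equation}
for all large $n$. Put $h':=h+s-r\ge s$. We claim that, along a subsequence,
\begin{equation}\label{eq:conv}
u_n\text{ converges locally uniformly in } D_{h'}(s)\text{ to an extension of } f.
\end{equation}
Select indices successively, each time taking the first later index at which the bandwidth has grown by at least $1$. After relabeling, $\w_{n+1}\ge\w_n+1$, and still $\w_{n+1}/\w_n\to1$. By \eqref{eq:direct} and \eqref{eq:fast}, the function $v_n:=u_{n+1}-u_n\in\PW_{\w_{n+1}}$ satisfies
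\begin{equation}\label{eq:vn}
\|v_n\|_X\le e^{-(s-o(1))\w_n},\qquad\|v_n\|\le e^{(h'-s+o(1))\w_n}.
\end{equation}
Proposition~\ref{prop:growth}, applied with $h'$, yields $|v_n|\le e^{(V_{h'}-s+o(1))\w_n}$ uniformly on compact sets. Hence $\sum_nv_n$ converges locally uniformly in $D_{h'}(s)$, which proves \eqref{eq:conv}.

\paragraph{Step 3: the case $r<h$.}
By Lemma~\ref{lem:V}(ii), the set $D_{h'}(s)$ contains $\{V_h<sh/h'\}$. Moreover,
\[
sh-rh'=(s-r)(h-r)>0.
\]
Thus \eqref{eq:conv} gives $r_h(f)\ge\min\{h,sh/h'\}>r$, a contradiction.

\paragraph{Step 4: the case $r=h$.}
Now $h'=s>h$, $\|u_n\|\le e^{o(\w_n)}$, and $u_n\to f$ locally uniformly in $D_s(s)$. We construct a bandlimited approximate point mass that is almost orthogonal to the Slepian space.

Fix $h_1\in(h,s)$. The set $D_s(s)\cap\R^d$ is nonempty, bounded and open in $\R^d$. Any point $x^*$ of its boundary satisfies $V_s(x^*)=s$. By Lemma~\ref{lem:contact}, $V_{h_1}\ge h_1+\gamma|y|$ in an open complex ball $Q$ about $x^*$. In particular, $Q$ does not meet $X$.

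Since $D_s(s)$ is connected and $f\ne0$, the function $f$ does not vanish identically on the nonempty open subset $Q\cap D_s(s)\cap\R^d$ of $\R^d$. Choose a point $x^0$ in this set with $f(x^0)\ne0$. Choose $0<\delta\le\gamma/2$ so that the closed complex ball of radius $\delta$ about $x^0$ lies in $Q\cap D_s(s)$. Let $\psi$ be a real smooth cutoff supported in that ball and equal to $1$ for $|z-x^0|\le\delta/2$. Define
\[
F_n(z):=\psi(z)\,\w_n^{d/2}\exp\Big(-\w_n\sum_{j=1}^d(z_j-x^0_j)^2\Big).
\]
On the support of $\bar\partial\psi$ we have $2|y|^2\le\gamma|y|$, and so
\[
|y|^2-|x-x^0|^2-V_{h_1}(z)\le-h_1-|z-x^0|^2\le-h_1-\delta^2/4.
\]
For large $n$, Proposition~\ref{prop:dbar} with parameter $h_1$ therefore provides $q_n\in\PW_{\w_n}$ such that
\[
\|q_n\|_X\le e^{-h_1\w_n},\qquad\|q_n-F_n\|\le e^{-\delta^2\w_n/5}.
\]
We evaluate the inner product $\langle u_n,q_n\rangle$ of $L^2(\R^d)$ in two ways. By \eqref{eq:double},
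\[
|\langle u_n,q_n\rangle|=|\langle u_n,P_{\w_n,h_n}q_n\rangle|\le\|u_n\|\,e^{h_n\w_n}\|q_n\|_X\to0.
\]
On the other hand, $\|u_n\|\,\|q_n-F_n\|\to0$, and $u_n\to f$ uniformly on the support of $\psi$. Hence
\[
\langle u_n,q_n\rangle=\int_{\R^d}u_n(x)\,\psi(x)\,\w_n^{d/2}e^{-\w_n|x-x^0|^2}\dd x+o(1)\to\pi^{d/2}f(x^0)\ne0.
\]
This contradiction proves \eqref{eq:main}. The statement in $L^\infty(X)$ follows from \eqref{eq:main} and Step~1.

\paragraph{Step 5: rational functions.}
Let $f=p/q$, and suppose only that \eqref{eq:fast} holds along a subsequence. Let $\phi$ be as in the proof of Proposition~\ref{prop:dbar}, chosen without zeros in $D_{h'}(s)$. Then $v_n:=\phi\cdot(qu_n-p)$ belongs to $\PW_{\w_n+1}$ and satisfies \eqref{eq:vn}. As in Step~2, $qu_n\to p$ locally uniformly in $D_{h'}(s)$.

Each point of $D_{h'}(s)$ is the center of a small circle, in some complex line, on which $q$ has no zero. The maximum principle on this circle and its nearby translates shows that $u_n$ converges locally uniformly. Thus \eqref{eq:conv} holds, and Steps~3 and~4 give a contradiction as before. So the upper limit is a limit. \qed

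\subsection{Proof of Theorem~\ref{thm:interval}}\label{sec:proofinterval}

\paragraph{The case $0<\tau<\pi/2$.}
Let $h:=H(1/k)$. By Lemma~\ref{lem:G}, $g_\tau=\tau G_{1/k}=\tau V_h$ and $\sigma(\tau)=\tau h$. Hence $\rho_\tau(f)=\tau r_h(f)$. The first $n$ Slepian functions span $\mathcal S_{\w_n,h_n}$, where $e^{-2h_n\w_n}=\mu_{\w_n,n}$. By \eqref{eq:BK}, $h_n\to h$, so Theorem~\ref{thm:main} applies.

\paragraph{The case $\pi/2\le\tau<\infty$.}
Let $0<\tau'<\pi/2$ and $N_n:=\lceil\w_n/\tau'\rceil$. For large $n$ we have $N_n\ge n$, so $\mathcal E_n(f;\w_n)\ge\mathcal E_{N_n}(f;\w_n)$. Theorem~\ref{thm:main} and \eqref{eq:BK} give
\[
\limsup_{n\to\infty}\mathcal E_n(f;\w_n)^{1/n}\ge e^{-\tau\sigma(\tau')/\tau'},
\]
and the same holds for the lower limit if $f$ is rational. The right-hand side tends to $1$ as $\tau'\uparrow\pi/2$.

\paragraph{The case $\tau=\infty$.}
Let $Q_n$ be the orthogonal projection of $L^2(X)$ onto the first $n$ Slepian functions of bandwidth $\w=\w_n$. Apply the min-max principle to the first $n$ Dirichlet eigenfunctions of $[-\delta,\delta]$, where $0<\delta<1$. This gives $\chi_{\w,n-1}\le(\pi n/2\delta)^2+\w^2\delta^2$, and so $\chi_{\w,n-1}=o(\w^2)$. The quadratic form of $\mathcal L_\w$ shows that $\w^2\|xQ_nf\|_X^2\le\chi_{\w,n-1}\|f\|_X^2$. Hence $\|xQ_nf\|_X\to0$, and $\liminf_n\mathcal E_n(f;\w_n)\ge\|xf\|_X>0$.

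\paragraph{The case $\tau=0$.}
Let $Q_n$ be as above, and let $\Pi_j$ be the orthogonal projection onto polynomials of degree less than $j$. Since $\mathcal L_\w=\mathcal L_0+\w^2x^2$ and multiplication by $x^2$ raises degrees by two,
\begin{align*}
\mathcal L_0(I-\Pi_j)Q_n&=(I-\Pi_j)Q_n\,\mathcal L_\w Q_n-\w^2(I-\Pi_j)\,x^2\,(I-\Pi_{j-2})Q_n,\\
\mathcal L_\w(I-Q_n)\Pi_j&=(I-Q_n)\Pi_j\,\mathcal L_0\Pi_j+\w^2(I-Q_n)\Pi_{j+2}\,x^2\,\Pi_j.
\end{align*}
Taking operator norms on $L^2(X)$, we obtain
\begin{align*}
\big(j(j+1)-\chi_{\w,n-1}\big)\,\|(I-\Pi_j)Q_n\|_{\rm op}&\le\w^2\|(I-\Pi_{j-2})Q_n\|_{\rm op},\\
\big(\chi_{\w,n}-j^2\big)\,\|(I-Q_n)\Pi_j\|_{\rm op}&\le\w^2\|(I-Q_n)\Pi_{j+2}\|_{\rm op}.
\end{align*}
Fix $\delta\in(0,1)$ and let $n_\pm:=\lfloor(1\pm\delta)n\rfloor$. Iterate the first inequality over $(1+\delta/2)n\le j\le n_+$, and the second over $n_-\le j\le(1-\delta/2)n$. For large $n$, each iteration has at least $\delta n/5$ steps, and each step gains a factor $O(\w_n^2/(\delta n^2))=o(1)$. Thus
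\[
\epsilon_n:=\|(I-\Pi_{n_+})Q_n\|_{\rm op}+\|(I-Q_n)\Pi_{n_-}\|_{\rm op}
\]
satisfies $\epsilon_n^{1/n}\to0$, and
\[
\mathcal E_{n_+}(f;0)-\epsilon_n\|f\|_X\le\mathcal E_n(f;\w_n)\le\mathcal E_{n_-}(f;0)+\epsilon_n\|f\|_X.
\]
Bernstein's theorem states that $\limsup_n\mathcal E_n(f;0)^{1/n}=e^{-\rho_0(f)}$, and it is classical that the limit exists for rational $f$. Since $\mathcal E_n(f;0)$ is monotone in $n$, letting $\delta\to0$ concludes this case.

\paragraph{Proof of \eqref{eq:oracle}.}
The choices $\w_n=\tau n$ give the upper bound. For the lower bound, take any sequence of bandwidths. Each of its subsequences has a further subsequence along which $\w_n/n$ converges to some $\tau\in[0,\infty]$. Complete it to a full sequence with the same limit. Since $f$ is rational, $\mathcal E_n(f;\w_n)^{1/n}\to e^{-\rho_\tau(f)}$ along it. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:proofcompare}

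We may assume $0<\tau<\pi/2$. Write $\rho_\tau=\rho_\tau(f)$ and $c_k:=2\bE(k)/\pi$, so that $\max\{k',2/\pi\}\le c_k\le1$. Substituting $t=\sin\theta$ in \eqref{eq:g} gives
\begin{equation}\label{eq:gpolar}
g_\tau(\sin(\alpha+i\lambda))=\frac1{c_k}\int_0^\lambda\Re\sqrt{1-k^2\sin^2(\alpha+iv)}\dd v.
\end{equation}
We also have
\begin{equation}\label{eq:sigmabound}
\sigma(\tau)=\frac1{c_k}\int_1^{1/k}\sqrt{\frac{1-k^2t^2}{t^2-1}}\dd t\le\frac{k'}{c_k}\arcosh\frac1k\le\arcosh\frac1k.
\end{equation}
Finally, writing $\zeta\in\C$ as $\sin(p+iq)$, we see that
\begin{equation}\label{eq:sqrt}
\big(\Re\sqrt{1-\zeta^2}\big)^2=\cos^2p\,\cosh^2q=\cos^2p+(\Im\zeta)^2\le1+(\Im\zeta)^2.
\end{equation}

\paragraph{Part (i).}
For $v\le\arcosh(1/k)$, inequality \eqref{eq:sqrt} bounds the integrand in \eqref{eq:gpolar} by
\[
\sqrt{1+k^2\sinh^2v}\le\sqrt{1+k'^2}.
\]
Hence $g_\tau\le\gamma g_0$ on $\{g_0\le\arcosh(1/k)\}$, where $\gamma:=\sqrt{1+k'^2}/c_k\ge1$. Now $\bE(k)$ is the length of a quarter of the ellipse with semi-axes $1$ and $k'$, and $\sqrt{1+k'^2}$ is the length of its chord. Thus $\gamma<\pi/2$. By \eqref{eq:sigmabound}, $\{g_0<\rho_\tau/\gamma\}\subset\{g_\tau<\rho_\tau\}$. It follows that $\rho_\tau\le\gamma\rho_0<\frac\pi2\rho_0$.

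For the functions of Example~\ref{ex:runge} and fixed $\tau$, the ratio $\rho_\tau(f_b)/\rho_0(f_b)$ tends to $1/c_k$ as $b\to0$. Since $1/c_k\to\pi/2$ as $k\to1$, the constant is sharp.

\paragraph{Part (ii).}
Expanding \eqref{eq:gpolar} as $k\to0$ gives, uniformly for bounded $\lambda$,
\begin{equation}\label{eq:expand}
g_\tau(\sin(\alpha+i\lambda))=\lambda+\frac{k^2}{8}\cos2\alpha\,\sinh2\lambda+O(k^4).
\end{equation}
The dominant singularities form a compact set, so they all satisfy $\cos2\alpha>\theta$ for some $\theta\in(0,1)$. The function $f$ continues across the two closed arcs of the ellipse on which $\cos2\alpha\le\theta$. Hence, for some $\eta>0$, it is holomorphic in a neighborhood of
\[
Z:=\{\lambda<\rho_0\}\cup\{\lambda\le\rho_0+\eta,\ \cos2\alpha\le\theta\}.
\]
Let $s:=\rho_0+k^2\theta\sinh(2\rho_0)/16$. For small $k$ we have $s<\sigma(\tau)$. By \eqref{eq:expand}, we also have $g_\tau\ge s$ on the ellipse $\lambda=\rho_0+\eta$, and at all points with $\rho_0\le\lambda\le\rho_0+\eta$ and $\cos2\alpha>\theta$. The set $\{g_\tau<s\}$ is connected by Lemma~\ref{lem:V}(iii), so it lies in $Z$. Thus $\rho_\tau\ge s>\rho_0$.

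\paragraph{Part (iii).}
If $\rho_0>\sigma(\tau)$ there is nothing to prove. By \eqref{eq:sigmabound}, we may therefore assume $k\cosh\rho_0\le1$. Let $z^0=\sin(\alpha\pm i\rho_0)$ be a dominant singularity with $A:=\sin^2\alpha\ge3/4$. We claim that the integrand in \eqref{eq:gpolar} is less than $c_k$ for $0\le v\le\rho_0$.

Write $k\sin(\alpha+iv)=\xi+i\eta$. If the integrand has the value $p>0$, then $p^2-\xi^2\eta^2/p^2=1-\xi^2+\eta^2$, and the left-hand side increases with $p$. It thus suffices to show that $1-\xi^2+\eta^2+\xi^2\eta^2/c_k^2<c_k^2$. Using $k\cosh v\le1$ and $c_k\ge2/\pi$, we get
\[
1-\xi^2+\eta^2+\frac{\xi^2\eta^2}{c_k^2}\le1-k^2A-k^2\sinh^2v\,\Big(2A-1-\frac{\pi^2}4A(1-A)\Big)\le1-\frac34k^2,
\]
because $2A-1\ge\frac12>\frac{3\pi^2}{64}\ge\frac{\pi^2}4A(1-A)$. Since $\bE$ is concave in $k^2$, we have $c_k\ge1-(1-\frac2\pi)k^2>1-\frac38k^2$. Hence $c_k^2>1-\frac34k^2$, and the claim follows.

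Consequently, the closed arc $\{\sin(\alpha\pm iv):0\le v\le\rho_0\}$ lies in $\{g_\tau<\rho_0\}$. If $\rho_\tau\ge\rho_0$, then $f$ continues analytically along this arc to a neighborhood of $z^0$. This is impossible, as $z^0$ is singular. \qed

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{sec:proofsampling}

In this subsection, constants depend only on $d$.

\paragraph{Part (i).}
Let $h:=b/8$. Then $h\w=2\ell$ and $\mathcal S=\mathcal S_{\w,h}$. By \eqref{eq:double} and Proposition~\ref{prop:growth},
\[
\dim\mathcal S\le\kappa(\mathcal S)\le C(\w+h\w^2)^d\le C(\ell^2/b)^d.
\]
So \eqref{eq:LS} holds with probability at least $1-\beta$ under the stated condition on $m$.

Choose $\psi\in C_c^\infty(\Omega_b)$ with $0\le\psi\le1$, $\psi=1$ on $\Omega_{b/2}$, and $|\bar\partial\psi|\le C/b$. By Lemma~\ref{lem:V}(iii), $V_h\ge h$ on the support of $\bar\partial\psi$. For $f\in\mathcal A_b$, Proposition~\ref{prop:dbar} thus applies to $F=\psi f$ with $M\le Cb^{-1}\eps^2$. Together with Lemma~\ref{lem:proj}, it gives
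\[
\|f-P_{\w,h}f\|_{L^\infty(X)}\le Cb^{-1}\w^{3d}\eps^2.
\]
This is at most $\eps/3$ once $\ell/\log(2/b)$ is large enough. Inserting it in \eqref{eq:LS} proves (i).

\paragraph{An empty corner.}
Let $0<\delta\le m^{-1/d}$ and $t(z):=\sum_{i=1}^d(1-z_i)$. With probability at least $1-m(\delta/2)^d\ge1/2$, no sample lies in $[1-\delta,1]^d$. In parts (ii) and (iii) we may therefore fix sample points for which the hypothesis holds and
\begin{equation}\label{eq:corner}
\delta\le t(x^{(j)})\le2d,\qquad j=1,\dots,m.
\end{equation}
The set $Y:=\{x\in X:t(x)\le\delta/2\}$ has measure $\mathbf u(Y)\ge(\delta/4d)^d$.

\paragraph{Part (ii).}
Take $\delta:=\min\{b,m^{-1/d}\}$ and $\omega:=\ell/((d+1)b)$. Consider the entire function
\[
f:=\eps\cos\big(\omega\sqrt{(t-\delta)(t+b)}\big).
\]
The radicand equals $(t+\frac{b-\delta}2)^2-(\frac{b+\delta}2)^2$. By \eqref{eq:sqrt}, the imaginary part of its square root has modulus at most $b+|\Im t|$, which is at most $(d+1)b$ in $\Omega_b$. Hence $\pm f\in\mathcal A_b$.

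By \eqref{eq:corner}, $|f|\le\eps$ at all sample points. Apply \eqref{eq:stable} to $f$ and to $-f$, with the noise that makes the data vanish. The triangle inequality gives $\|f\|_{L^2_{\mathbf u}}\le(m+1)\eps$. On $Y$, however, $f\ge\frac\eps2e^{\omega\sqrt{b\delta/2}}$. It follows that
\[
\ell\sqrt{\delta/b}\le C\log(m/\delta).
\]
If $\delta=b$, then $m\le b^{-d}$ and so $\ell\le C\log(2/b)$. This is excluded when the constant in the theorem is large enough. Thus $\delta=m^{-1/d}$ and $\ell^2/b\le Cm^{1/d}(\log m)^2$, which proves (ii).

\paragraph{Part (iii).}
Let $\omega:=\ell/(2db)\ge16$ and $q:=\lfloor\omega/8\rfloor$. We first show that $(q,\dots,q)\in\Gamma$. Let $p$ be a univariate polynomial of degree less than $q$ with $\|p\|_{L^2_{\mathbf u}}=1$. The spectrum of $\mathcal L_0$ gives $\|\sqrt{1-x^2}\,p'\|_{L^2_{\mathbf u}}\le q$. Splitting $p=x^2p+(1-x^2)p$ and integrating the second term by par, we find
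\[
\Big|\int p(x)e^{-i\omega x}\dd\mathbf u\Big|\le\frac1{\sqrt5}+\frac{q+2}\omega<0.7.
\]
Hence $\|(I-\Pi_q)e^{i\omega x}\|_{L^2_{\mathbf u}}>1/2$.

If $(q,\dots,q)\notin\Gamma$, then every $\nu\in\Gamma$ has a coordinate less than $q$. The projection $(I-\Pi_q)^{\otimes d}$ then annihilates the polynomial space. The function $\sqrt\eps\,e^{i\omega(x_1+\dots+x_d)}\in\mathcal A_b$ is therefore at distance at least $2^{-d}\sqrt\eps>\eps$ from that space, contradicting \eqref{eq:stable}.

Now take $\delta:=m^{-1/d}$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Since $(q,\dots,q)\in\Gamma$, the polynomial $p:=T_q(1+(\delta-t)/d)$ belongs to the space. By \eqref{eq:corner}, it is bounded by $1$ at the sample points. For $f=0$ and $\eta_j=p(x^{(j)})$, least squares returns $p$, so \eqref{eq:stable} gives $\|p\|_{L^2_{\mathbf u}}\le m+1$. On $Y$ we have $p\ge T_q(1+\delta/2d)\ge\frac12e^{cq\sqrt\delta}$. Hence $q\sqrt\delta\le C\log m$, that is, $\ell^2/b^2\le Cm^{1/d}(\log m)^2$. This proves (iii). \qed

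\section{Conclusion}\label{sec:conclusion}

We close with the limits of these results. Theorems~\ref{thm:main} and~\ref{thm:interval} identify exponents, and they do not determine the subexponential factors, which can matter for moderate $n$. For entire targets, such as the Gaussians tested in \cite{NLBB}, polynomials converge faster than geometrically. Theorem~\ref{thm:interval} then shows that a bandwidth proportional to $n$ is eventually harmful, but it does not distinguish among bandwidths $\w_n=o(n)$. Formula \eqref{eq:oracle}, which allows arbitrary sequences of bandwidths, is proved only for rational functions.

In dimensions $d\ge2$, Theorem~\ref{thm:main} is indexed by an eigenvalue threshold, and we have no closed formula for $V_h$. Computing $V_h$ for the ball or the cube would allow a comparison with polynomial spaces of equal dimension, as in Theorem~\ref{thm:compare}.

Finally, the upper and lower bounds in Theorem~\ref{thm:sampling} differ by a power of $\log m$. The lower bound uses a corner of the cube, so the optimal sample complexity may be smaller on smooth regions.

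\begin{thebibliography}{99}\small

\bibitem{ABW22} B.~Adcock, S.~Brugiapaglia, and C.~G. Webster. \emph{Sparse Polynomial Approximation of High-Dimensional Functions}. SIAM, 2022.

\bibitem{AP16} B.~Adcock and R.~B. Platte. A mapped polynomial method for high-accuracy approximations on arbitrary grids. \emph{SIAM J. Numer. Anal.}, 54, 2016.

\bibitem{APS19} B.~Adcock, R.~B. Platte, and A.~Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. \emph{IMA J. Numer. Anal.}, 39, 2019.

\bibitem{AS23} B.~Adcock and A.~Shadrin. Fast and stable approximation of analytic functions from equispaced samples via polynomial frames. \emph{Constr. Approx.}, 57, 2023.

\bibitem{Ber12} S.~N. Bernstein. Sur l'ordre de la meilleure approximation des fonctions continues par des polyn\^omes de degr\'e donn\'e. \emph{M\'em. Acad. Roy. Belg.}, 1912.

\bibitem{BK17b} A.~Bonami and A.~Karoui. Approximations in Sobolev spaces by prolate spheroidal wave functions. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.

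\bibitem{BK17a} A.~Bonami and A.~Karoui. Spectral decay of time and frequency limiting operator. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.

\bibitem{Boy03} J.~P. Boyd. Approximation of an analytic function on a finite real interval by a bandlimited function and conjectures on properties of prolate spheroidal functions. \emph{Appl. Comput. Harmon. Anal.}, 15, 2003.

\bibitem{Boy04} J.~P. Boyd. Prolate spheroidal wavefunctions as an alternative to Chebyshev and Legendre polynomials for spectral element and pseudospectral algorithms. \emph{J. Comput. Phys.}, 199, 2004.

\bibitem{CGH05} Q.-Y. Chen, D.~Gottlieb, and J.~S. Hesthaven. Spectral methods based on prolate spheroidal wave functions for hyperbolic PDEs. \emph{SIAM J. Numer. Anal.}, 43, 2005.

\bibitem{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.

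\bibitem{EY12} A.~Eremenko and P.~Yuditskii. Comb functions. \emph{Contemp. Math.}, 578, 2012.

\bibitem{HT08} N.~Hale and L.~N. Trefethen. New quadrature formulas from conformal maps. \emph{SIAM J. Numer. Anal.}, 46, 2008.

\bibitem{Hor90} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.

\bibitem{Lev06} N.~Levenberg. Approximation in $\C^N$. \emph{Surv. Approx. Theory}, 2, 2006.

\bibitem{NLBB} A.~M. Neuman, A.~F. Lerma Pineda, J.~J. Bramburger, and S.~Brugiapaglia. Reconstruction of frequency-localized functions from pointwise samples via least squares and deep learning. arXiv:2502.09794, 2025.

\bibitem{ORX13} A.~Osipov, V.~Rokhlin, and H.~Xiao. \emph{Prolate Spheroidal Wave Functions of Order Zero}. Springer, 2013.

\bibitem{PTK11} R.~B. Platte, L.~N. Trefethen, and A.~B.~J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.}, 53, 2011.

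\bibitem{Sic81} J.~Siciak. Extremal plurisubharmonic functions in $\C^N$. \emph{Ann. Polon. Math.}, 39, 1981.

\bibitem{SW11} F.~J. Simons and D.~V. Wang. Spatiospectral concentration in the Cartesian plane. \emph{GEM Int. J. Geomath.}, 2, 2011.

\bibitem{Sle64} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis and uncertainty IV. \emph{Bell System Tech. J.}, 43, 1964.

\bibitem{SP61} D.~Slepian and H.~O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. \emph{Bell System Tech. J.}, 40, 1961.

\bibitem{Str24} T.~Stroschein. Prolate spheroidal wave functions and the accuracy and dimensionality of spectral analysis. arXiv:2409.16584, 2024.

\bibitem{Wan10} L.-L. Wang. Analysis of spectral approximations using prolate spheroidal wave functions. \emph{Math. Comp.}, 79, 2010.

\bibitem{Wan17} L.-L. Wang. A review of prolate spheroidal wave functions from the perspective of spectral methods. \emph{J. Math. Study}, 50, 2017.

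\bibitem{XZ24} Z.~Xu and X.~Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221, 2024.

\end{thebibliography}

\end{document}
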